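# Critical Block Length and Threshold Constant for Wavelet Block Thresholding under Geometrically ρ-Mixing White Noise with Normal Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the blocks of a block thresholded wavelet regression estimator must be when each error is $N(0,\sigma^2)$ but the errors are only $\rho$-mixing, not jointly normal. Suppose that the errors are uncorrelated and $\rho(k)\le De^{-Lk}$. Take a fixed threshold constant $c>\sigma^2$ and a block length $l\to\infty$ with $l=n^{o(1)}$. Over the Hall–Kerkyacharian–Picard class, we bound the risk by a multiple of the minimax rate $n^{-r}$ plus $\exp\{-(1-\delta)\sqrt{L(c-\sigma^2)l}/\sigma\}$, for any $\delta>0$. A stationary Markov chain shows that the constant in the exponent is exact. Thus blocks of length $\log n$ can lose every polynomial rate, and for blocks of length $(\log n)^2$ the critical threshold constant is $\sigma^2(1+r^2/L)$. The upper bound extends to correlated errors. We also show that no subexponential mixing rate suffices for blocks of length $(\log n)^2$, whatever the constant $c$.

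**Keywords:** Block thresholding; Block length; Maximal correlation; Large deviations; Rates of convergence

## 1. Introduction

Let $\{\varepsilon_m\}$ be random variables on a probability space $(\Omega,\mathcal F,P)$. Their maximal correlation coefficients are
$$\rho(k)=\sup_m\ \sup|\operatorname{corr}(X,Y)|,$$
where $X$ ranges over square integrable functions of $\{\varepsilon_j,\ j\le m\}$ and $Y$ over those of $\{\varepsilon_j,\ j\ge m+k\}$. The sequence is $\rho$-mixing if $\rho(k)\to0$. We study the model
$$Y_m=g(m/n)+\varepsilon_m,\qquad m=1,\dots,n,\tag{1.1}$$
where each $\varepsilon_m$ is $N(0,\sigma^2)$ and $g$ lies in the class $\mathcal H$ of Section 2.2.

For independent errors, Hall et al. [5] proved that thresholding in blocks of length $(\log n)^2$, with constant $c\ge48\sigma^2$, attains the minimax rate $n^{-r}$ over $\mathcal H$. Cai [1] showed that length $\log n$ is enough. Extensions have been given by Li and Xiao [9] for Gaussian long memory errors, by Doosti et al. [2] for elliptical errors, and by Yu et al. [12] for bounded negatively superadditive dependent errors.

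Doosti and Niroumand [3] stated that the theorem of [5] holds unchanged when the marginals are normal and $\sum\rho(k)<\infty$. Their proof applies Borell's inequality to the empirical coefficients. That step needs joint normality, which their hypotheses do not provide. We therefore ask which block lengths and thresholds are justified by normal marginals and $\rho$-mixing alone.

It turns out that the length $(\log n)^2$, which is more than independent errors need, is exactly the order needed under geometric mixing. This is so even for uncorrelated Markov errors with $\rho(1)$ arbitrarily small. For uncorrelated errors we also find the critical constant. It follows that Theorem 3.1 of [3] is false as stated, and that geometric mixing with a suitable $c$ repairs it.

The main step is a replacement for Borell's inequality. The closest earlier results that we know are those of Merlevède, Peligrad and Rio [10,11]. For sums of squares of geometrically strongly mixing normal variables, [11] gives a tail term $\exp(-\sqrt x/C)$ with $C$ unspecified. We obtain the exact constant under $\rho$-mixing, for the energy of a wavelet block, uniformly over resolution levels and without stationarity or a Markov property. The inequality of [10] is used for the remainder terms.

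Section 2 describes the estimator and the function class. Section 3 contains the results and their proofs.

## 2. Preliminaries

### 2.1. Wavelet Estimators

Let $\phi,\psi$ be a bounded orthonormal Coiflet pair of order $N$, supported in $[-v,v]$ for an integer $v$. Thus $\int\phi=1$, $\int x^k\phi=0$ for $1\le k<N$, and $\int x^k\psi=0$ for $0\le k<N$. Write $\phi_{ij},\psi_{ij}$, $1\le j\le2^i$, for the periodized functions on $[0,1]$, and $\alpha_{ij},\beta_{ij}$ for the coefficients of $g$. Let $n=2^J$ and, as in [3,5], put
$$\hat G=n^{-1/2}\sum_{m=1}^nY_m\phi_{Jm},\qquad \hat\alpha_{ij}=\langle\hat G,\phi_{ij}\rangle,\qquad\hat\beta_{ij}=\langle\hat G,\psi_{ij}\rangle .$$
Divide the indices on each level into consecutive blocks $B$ of length $l$, the last of which may be shorter. The estimator is
$$\hat g=\sum_j\hat\alpha_{i_0j}\phi_{i_0j}+\sum_{i=i_0}^{J-1}\sum_B\Big(\sum_{j\in B}\hat\beta_{ij}\psi_{ij}\Big)I\Big(\sum_{j\in B}\hat\beta_{ij}^2>\frac{cl}n\Big).\tag{2.1}$$

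The vectors $w_{ij}(m)=\langle\phi_{Jm},\psi_{ij}\rangle$, $i<J$, are orthonormal in $\mathbb R^n$. With $\mu=2^{J-i}$, boundedness and compact support give
$$|w_{ij}(m)|\le C\mu^{-1/2},\qquad w_{ij}(m)=0\ \text{ unless }\ |m-j\mu|\le2v\mu \pmod n.\tag{2.2}$$
We call this range of $m$ the *window* of $j$. Define
$$Z_{ij}=\sum_mw_{ij}(m)\varepsilon_m=\sqrt n\,(\hat\beta_{ij}-E\hat\beta_{ij}),\qquad F_B=\sum_{j\in B}Z_{ij}^2 .$$
Let $\Lambda$ be any upper bound for $EZ_{ij}^2$ over all $n,i,j$. One may always take $\Lambda=\sigma^2\{1+2\sum_{k\ge1}\rho(k)\}$. For uncorrelated errors one may take $\Lambda=\sigma^2$.

### 2.2. The Class of Functions, $\mathcal H$

We use the class of [5], with intervals centred to match the supports and with a bound on $g$ to control the periodization. Call $j$ a *boundary index* on level $i$ if $\Delta_{ij}=[(j-v)2^{-i},(j+v)2^{-i}]$ is not contained in $[0,1]$.

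**Definition 2.1.** The class $\mathcal H$ consists of the measurable $g$ with $|g|\le C_0$ that have the following property. For every $i\ge0$ there is a set $S_i$ of at most $C_32^{i\gamma}$ integers such that, for each non-boundary $j$, some polynomial of degree less than $N$ approximates $g$ uniformly on $\Delta_{ij}$ to within

1. $C_12^{-is_1}$, if $j\in S_i$;
2. $C_22^{-is_2}$, if $j\notin S_i$.

The next lemma is essentially Proposition 3.1 of [5].

**Lemma 2.1.** For $g\in\mathcal H$,
$$|\beta_{ij}|+|\alpha_{ij}-2^{-i/2}g(j2^{-i})|\le C2^{-i(s+1/2)}.$$
Here $s=0$ for the at most $2v+1$ boundary indices. For the other indices, $s=s_1$ if $j\in S_i$ and $s=s_2$ if not.

**Proof.** At boundary indices use $|g|\le C_0$. Elsewhere, the moment conditions make both terms vanish for a polynomial of degree less than $N$, so only the approximation error contributes. ∎

## 3. Main Results

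We refer to the following assumptions as conditions (C):

- $0\le s_1\le s_2\le N$, $s_2>0$, $0\le\gamma<(2s_1+1)/(2s_2+1)$, and $C_0,\dots,C_3>0$ are fixed;
- $2^{i_0}=O(n^{1/(2N+1)})$, $c>0$ is fixed, $l=l_n\to\infty$ and $l=n^{o(1)}$;
- each $\varepsilon_m$ is $N(0,\sigma^2)$.

Put
$$r=\frac{2s_2}{2s_2+1},\qquad R_n(g)=E\int(\hat g-g)^2,\qquad R_n(\mathcal H)=\sup_{g\in\mathcal H}R_n(g).$$
Already for independent errors, no estimator improves on the rate $n^{-r}$ over $\mathcal H$; see [5].

**Theorem 3.1.** Assume (C), $c>\Lambda$, and
$$\rho(k)\le De^{-Lk},\qquad k\ge1,\tag{3.1}$$
where $D\ge1$ and $L>0$. For each $\delta\in(0,1)$ there is a constant $K$ such that, for all large $n$,
$$R_n(\mathcal H)\le Kn^{-r}+K\exp\Big\{-(1-\delta)\frac{\sqrt{L(c-\Lambda)l}}{\sigma}\Big\}.$$

**Theorem 3.2.** For each $L>0$ there is a stationary Markov chain $\{\varepsilon_m\}$ of uncorrelated $N(0,\sigma^2)$ variables, with $\rho(k)\le e^{-Lk}$ for all $k\ge1$, that has the following property. Whenever (C) holds and $c>\sigma^2$,
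$$R_n(0)\ge\exp\Big\{-(1+o(1))\frac{\sqrt{L(c-\sigma^2)l}}{\sigma}\Big\}.$$

**Theorem 3.3.** Let $0<\rho_0(k)\le1$ and $k^{-1}\log\rho_0(k)\to0$. There is a stationary martingale difference sequence of $N(0,\sigma^2)$ variables, with $\rho(k)\le\rho_0(k)$ for all $k\ge1$, such that $R_n(0)\ge\exp\{-o(\sqrt l)\}$ whenever (C) holds.

Since $0\in\mathcal H$ and $R_n(0)$ is nonincreasing in $c$, the theorems have the following consequences.

**Corollary 3.1.** Assume (C).

(i) Let $l\sim a(\log n)^2$ with $a>0$, and put
$$c^*=\sigma^2\Big(1+\frac{r^2}{aL}\Big).$$
If $c>c^*$, then $R_n(\mathcal H)=O(n^{-r})$ for all uncorrelated errors satisfying (3.1). If $c<c^*$, this fails for the chain of Theorem 3.2. For that chain and $\sigma^2<c<c^*$,
$$R_n(\mathcal H)=n^{-\sqrt{aL(c-\sigma^2)}/\sigma+o(1)}.$$

(ii) If $l=o((\log n)^2)$, then that chain gives $R_n(0)\ge n^{-o(1)}$, for every $c$ and every $L$.

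(iii) If $l=O((\log n)^2)$, then the errors of Theorem 3.3 give $R_n(0)\ge n^{-o(1)}$ for every $c$.

**Remark 3.1.** Consider the choice $l\sim(\log n)^2$, $c=48\sigma^2$ of [3,5], and suppose $\rho(k)\le\lambda^k$ with $0<\lambda<1$. By Theorem 3.1 the rate $n^{-r}$ is attained, even for correlated errors, if
$$\frac{1+\lambda}{1-\lambda}+\frac{r^2}{\log(1/\lambda)}<48 .$$
This holds for every $r$ when $\lambda\le0.93$. If $\lambda>e^{-r^2/47}$, Theorem 3.2 gives a counterexample to Theorem 3.1 of [3] in which every empirical coefficient has variance exactly $\sigma^2/n$. Our lower bounds use only interior coefficients on the finest level, so they do not depend on the treatment of the boundary.

**Remark 3.2.** We do not decide the case $c=c^*$, and we do not claim that the constant is exact for correlated errors. The lower bounds concern the estimator (2.1), not all estimators.

In the proofs we rescale so that $\sigma=1$.

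**Proof of Theorem 3.1.** Part (a) follows the usual risk decomposition for block rules [1,5]. Parts (b) and (c) prove the tail inequality that it needs.

*Part (a). Decomposition of the risk.* Put $\tau=cl/n$ and $\bar G=E\hat G$. Choose $\kappa\in(0,1)$ with
$$\kappa^2c-\Lambda\ge(1-\delta/3)(c-\Lambda).$$
For a block $B$, let $\theta_B,\bar\theta_B,\hat\theta_B$ be the coefficient vectors of $g,\bar G,\hat g$. We always have
$$\|\hat\theta_B-\bar\theta_B\|\le\sqrt{F_B/n}+\sqrt\tau .$$
Also $\hat\theta_B=0$ if $F_B\le\kappa^2cl$ and $\|\bar\theta_B\|\le(1-\kappa)\sqrt\tau$. Hence
$$\|\hat\theta_B-\bar\theta_B\|^2\le\frac4{(1-\kappa)^2}\min(\|\bar\theta_B\|^2,\tau)+\frac4{\kappa^2n}F_BI(F_B>\kappa^2cl).$$
Since $\sum_B\|\bar\theta_B-\theta_B\|^2\le\|\bar G-g\|^2$ and there are at most $n$ blocks, we get $R_n(g)\le C(T_1+T_2+T_3+T_4)$, where
$$T_1=\|\bar G-g\|^2,\qquad T_2=\sum_j\operatorname{Var}\hat\alpha_{i_0j},$$
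$$T_3=\sum_B\min(\|\theta_B\|^2,\tau),\qquad T_4=\max_BE\{F_BI(F_B>\kappa^2cl)\}.$$

*Bound for $T_1$:* By Lemma 2.1 and the inequality $2s_1+1-\gamma>r$,
$$T_1=\sum_m\{\alpha_{Jm}-n^{-1/2}g(m/n)\}^2+\sum_{i\ge J}\sum_j\beta_{ij}^2\le C(n^{-2s_2}+n^{\gamma-2s_1-1}+n^{-1})=O(n^{-r}).$$

*Bound for $T_2$:* Since $\rho$ is summable, $T_2\le C2^{i_0}/n=O(n^{-r})$.

*Bound for $T_3$:* The function $\min(\cdot,\tau)$ is subadditive, so the three kinds of indices in Lemma 2.1 can be treated separately. On level $i$ the boundary indices contribute at most $C\tau$. The other indices in $S_i$ contribute at most
$$C2^{i\gamma}\min(2^{-i(2s_1+1)},\tau)\le C\tau^{1-\gamma/(2s_1+1)}.$$
The remaining ones contribute at most $\tau+C\min(2^i/n,2^{-2is_2})$. Now $\tau=n^{-1+o(1)}$ and $1-\gamma/(2s_1+1)>r$. Summing over the levels gives $T_3=O(n^{-r})$.

*Bound for $T_4$:* We have $EF_B\le\Lambda l$. For large $n$ and all $y\ge\kappa^2cl$, Lemma 3.2 below gives
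$$P(F_B>y)\le\exp\{-(1-\delta/3)\sqrt{L(y-\Lambda l)}\}.$$
Integrating, we obtain $T_4\le Cl\exp\{-(1-\delta/2)\sqrt{L(c-\Lambda)l}\}$. The four bounds give the theorem.

*Part (b). The sum of the large values.* Splitting a sum into arithmetic progressions is a classical device [6]. Here we use it together with the observation that events at distance $q$ behave as if independent down to probability $\rho(q)^2$. The square is what produces the exact constant.

**Lemma 3.1.** Let $u,b\ge1$. Let $X_1,\dots,X_p\ge0$ satisfy $P(X_j\ge t)\le e^{-t}$ for $0\le t\le u$. Suppose that their maximal correlation coefficient at some lag $q\ge1$ is at most $e^{-u/2}$. Then
$$P\Big\{\sum_jX_jI(X_j\ge b)\ge qu\Big\}\le q(24pu)^{1+u/b}e^{-u}.$$

**Proof.** On the event in question, some residue class modulo $q$ contributes at least $u$. That class contains indices $j_1<\dots<j_k$, with $k\le1+u/b$, for which $\sum_sX_{j_s}\ge u$. Rounding down, and reducing further if necessary, we find integers $t_s$ with
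$$0\le t_s\le X_{j_s},\qquad u-k\le t_1+\dots+t_k\le u .$$

Fix such indices and integers, and let $A_s=\{X_{j_s}\ge t_s\}$. We claim that
$$P(A_1\cap\dots\cap A_s)\le2^se^{-(t_1+\dots+t_s)}.$$
This is clear for $s=1$. If it holds for $s-1$, put $y=2^{s-1}e^{-(t_1+\dots+t_s)}$. Then $P(A_1\cap\dots\cap A_{s-1})P(A_s)\le y$ and $y\ge e^{-u}$. The correlation bound gives
$$P(A_1\cap\dots\cap A_s)\le y+e^{-u/2}\sqrt y\le2y,$$
which proves the claim.

Each choice of indices and integers therefore has probability at most $(2e)^ke^{-u}$. For a given class and a given $k$ there are at most $(2pu)^k$ choices. Sum over $k$ and over the classes. ∎

*Part (c). The energy of a block.*

**Lemma 3.2.** Let the $\varepsilon_m$ be $N(0,1)$ and satisfy (3.1). For $\delta\in(0,1)$ and $A>0$ there is an $x_0$, depending only on $\delta,A,D,L$ and the wavelet, such that
$$P(F_B-EF_B>x)\le\exp\{-(1-\delta)\sqrt{Lx}\}$$
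for every $n$, every set $B$ of indices on one level $i<J$, and every $x\ge\max(x_0,|B|/A)$.

**Proof.** We use Theorem 2 of [10]. It states that if $X_1,\dots,X_p$, $p\ge2$, are centred, bounded by $M$, and have strong mixing coefficients $\alpha(k)\le e^{-2ak}$ for some $a>0$, then
$$P\Big(\Big|\sum X_j\Big|\ge y\Big)\le\exp\Big\{-\frac{C_ay^2}{pV+M^2+yM\log^2p}\Big\},\tag{3.2}$$
where $C_a>0$ and $V=\max_j\{\operatorname{Var}X_j+2\sum_{k>j}|\operatorname{Cov}(X_j,X_k)|\}$. Since $\alpha(k)\le\rho(k)/4\le1/4$, any sequence satisfying (3.1) qualifies, with $a=a(D,L)$ and $V\le C\max_j\operatorname{Var}X_j$. Condition (3.1) is inherited by subsequences and by coordinatewise functions.

All estimates below are uniform as $x\to\infty$. Call an event *negligible* if its probability is $O(\exp(-x^{0.51}))$. Let $S$ be the union of the windows of the indices in $B$, so that $|S|\le C\mu x$. Put
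$$M=x^{1/40}\ \text{ if }\mu\le x^4,\qquad M=\mu^{1/4}\ \text{ if }\mu>x^4.$$
For $m\in S$ let $\xi_m=\varepsilon_mI(|\varepsilon_m|\le M)$ and $\zeta_m=\varepsilon_m-\xi_m$. Both are centred, by symmetry. Write $Z_{ij}=U_j+W_j$, where $U_j=\langle w_{ij},\xi\rangle$ and $W_j=\langle w_{ij},\zeta\rangle$.

*Step 1: the large errors.* If $\mu>x^4$, then $P(\zeta\ne0)\le C\mu xe^{-\sqrt\mu/2}$, which is negligible.

If $\mu\le x^4$, apply Lemma 3.1 to $X_m=\varepsilon_m^2/2$, $m\in S$, with
$$u=(1-\delta/2)\sqrt{Lx},\qquad b=M^2/2,\qquad q=\lceil(u/2+\log D)/L\rceil.$$
Here $2qu=u^2/L+O(u)\le(1-\delta/2)x$ for large $x$, and the factor in front of $e^{-u}$ is $e^{o(\sqrt x)}$. So in both cases
$$P\{\|\zeta\|^2>(1-\delta/2)x\}\le\exp\{-(1-\delta/2-o(1))\sqrt{Lx}\}.\tag{3.3}$$

For $\mu\le x^4$ we also apply (3.2) to the centred indicators of $\{|\varepsilon_m|>M\}$, $m\in S$. Since $|S|P(|\varepsilon_1|>M)\to0$, outside a negligible event $\zeta$ has at most $x^{3/5}$ nonzero entries. Each $m$ lies in boundedly many windows. Thus in both cases, outside a negligible event,
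$$\#\{j\in B:W_j\ne0\}\le Cx^{3/5}.\tag{3.4}$$

*Step 2: one coefficient of the truncated errors.* By (2.2) and (3.2),
$$P(U_j^2\ge t)\le\exp\Big[-\frac{t}{C\{1+M^2/\mu+M\sqrt{t/\mu}\,\log^2\mu\}}\Big].$$
If $\mu\le x^4$, we may assume $t\le CM^2\mu$, because $U_j^2\le CM^2\mu$. The denominator is then at most $Cx^{1/20}\log^2x$. If $\mu>x^4$ and $t\le x$, the denominator is bounded. Hence, for large $x$,
$$P(U_j^2\ge t)\le\exp(-tx^{-1/15}),\qquad0\le t\le x.\tag{3.5}$$

*Step 3: the sum of the $U_j^2$.* Split $B$ into boundedly many classes as follows. Each index whose window wraps around the ends of $\{1,\dots,n\}$ forms a class by itself. The other indices are grouped modulo $4v+1$. Successive windows in a class are at least $\mu$ apart, so within a class the $U_j$ have maximal correlation coefficients at most $De^{-L\mu k}$.

We claim that, outside a negligible event,
$$\sum_{j\in B}U_j^2I(U_j^2>x^{1/5})\le x^{0.99}.\tag{3.6}$$
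If $\mu\le x^{1/8}$, the sum is zero, since $CM^2\mu\le x^{1/5}$ for large $x$. Otherwise apply Lemma 3.1 in each class to $X_j=x^{-1/15}U_j^2$, which (3.5) permits, with
$$u=x^{0.52},\qquad b=x^{2/15},\qquad q=\lceil(u/2+\log D)/(L\mu)\rceil\le Cx^{0.395}.$$
The exceptional event is negligible and $x^{1/15}qu=o(x^{0.99})$. This proves (3.6).

Next apply (3.2) in each class to the variables $U_j^2I(U_j^2\le x^{1/5})$, centred, with $y=x^{0.99}$. The bound is $\exp(-x^{0.58}/C)$. Moreover $EU_j^2=EZ_{ij}^2+o(1)$, because $EZ_{ij}^2\le C$ and
$$EW_j^2\le CE\{\varepsilon_1^2I(|\varepsilon_1|>M)\}\to0.$$
Together with (3.6), this shows that outside a negligible event
$$\sum_{j\in B}U_j^2\le EF_B+o(x).\tag{3.7}$$

*Step 4: conclusion.* Suppose that $\|\zeta\|^2\le(1-\delta/2)x$ and that (3.4), (3.6) and (3.7) hold. Bessel's inequality gives $\sum W_j^2\le(1-\delta/2)x$. By the Cauchy–Schwarz inequality over the indices with $W_j\neq0$,
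$$\Big|\sum U_jW_j\Big|\le\sqrt x\,(Cx^{3/5}x^{1/5}+x^{0.99})^{1/2}=o(x).$$
Hence $F_B\le EF_B+(1-\delta/2)x+o(x)\le EF_B+x$. The lemma now follows from (3.3), and the proof of Theorem 3.1 is complete. ∎

**Proof of Theorem 3.2.** We build a chain with rare excursions along which $\varepsilon_m^2$ rises and then falls linearly. A similar mechanism underlies the $\exp(-C\sqrt x)$ tail of the area under a random walk excursion; see [7]. We remove the correlations by the familiar use of Hadamard matrices to produce pairwise independent signs.

*Part (a). The hidden chain.* Put $\lambda=e^{-L}$. For $h\ge2$ let $\lambda_h=\lambda(1-1/h)$, and for $0\le j\le2h$ let $d_j=\min(j,2h-j)$.

Take the Sylvester–Hadamard matrix whose order lies in $(2h,4h]$. Let $\mathcal W_h$ consist of its rows and their negatives, cut to the first $2h+1$ coordinates and written $\omega=(\omega_0,\dots,\omega_{2h})$. Then $|\mathcal W_h|\le8h$. Under the uniform law on $\mathcal W_h$ the coordinates are centred and orthogonal. The set $\mathcal W_h$ contains the alternating vector $\omega^*_j=(-1)^j$.

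The states are a ground state $0$ and the triples $(h,\omega,j)$. Put
$$p_{hj}=\eta e^{-\sqrt h}\lambda_h^{2d_j},\qquad p_h=\sum_jp_{hj},\qquad\pi(h,\omega,j)=\frac{p_{hj}}{|\mathcal W_h|},$$
with $\eta>0$ so small that
$$\sum_h\frac{p_h}{\lambda-\lambda_h}\le\frac12.\tag{3.8}$$
Give the remaining mass, which is at least $1/2$, to the state $0$.

For $z=(h,\omega,j)$ and $z'=(h,\omega,j+1)$ let
$$\Gamma(z,z')=\min\{\pi(z),\pi(z')\}=\lambda_h\sqrt{\pi(z)\pi(z')},$$
and let $\Gamma=0$ for all other pairs. Define
$$a(z)=\pi(z)-\sum_{z'}\Gamma(z,z'),\qquad b(z')=\pi(z')-\sum_z\Gamma(z,z').$$
These are nonnegative and have the same total mass $a_*\ge1/2$. Let $\{X_m\}$ be the stationary Markov chain with
$$P(X_0=z,X_1=z')=\Gamma(z,z')+a(z)b(z')/a_* .$$
Both marginals are $\pi$.

Let $f,f'$ be centred functions of norm one in $L^2(\pi)$. Write $\|f\|_h$ for the norm of the restriction of $f$ to the states with first coordinate $h$. Then
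$$\Big|\sum\Gamma(z,z')f(z)f'(z')\Big|\le\frac12\sum_h\lambda_h(\|f\|_h^2+\|f'\|_h^2).$$
Since $f$ is centred, $\sum af=-\sum\Gamma(z,z')f(z)$. By (3.8),
$$\Big|\sum af\Big|^2\le\Big(\sum_h\sqrt{p_h}\,\|f\|_h\Big)^2\le\frac12\sum_h(\lambda-\lambda_h)\|f\|_h^2 .$$
The same bound holds for $\sum bf'$ in terms of $f'$. Combining these estimates,
$$|Ef(X_0)f'(X_1)|\le\frac\lambda2\sum_h(\|f\|_h^2+\|f'\|_h^2)\le\lambda.\tag{3.9}$$

*Part (b). The errors.* Assign to the state $0$ the symmetric interval of standard normal probability $\pi(0)$. List the pairs $(h,j)$ in nonincreasing order of $p_{hj}$. Moving outwards, assign to them successive symmetric shells $\{y'<|y|\le y''\}$ of probability $p_{hj}$.

By Lyapunov's convexity theorem, the positive half of shell $(h,j)$ can be divided into $|\mathcal W_h|/2$ sets with equal probabilities and equal conditional means $m_{hj}$. Give these sets to the states $(h,\omega,j)$ with $\omega_j=1$, and their mirror images to the states with $\omega_j=-1$.

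Given the hidden chain, draw the $\varepsilon_m$ independently from the standard normal law conditioned on the set assigned to $X_m$. Then $\varepsilon_m$ is $N(0,1)$. It determines $X_m$, so $\{\varepsilon_m\}$ is a stationary Markov chain. By (3.9), its transition operator has norm at most $\lambda$ on centred functions. The Markov property gives $\rho(k)\le\lambda^k$.

To see that the errors are uncorrelated, let $Q$ be the transition operator of $\{X_m\}$. Say that $f\in L^2(\pi)$ has *type $k$* if $f(h,\omega,j)=\omega_{j+k}f_{hj}$ for $j+k\le2h$, and $f=0$ at all other states. For such $f$ we have $\sum bf=0$, because $b(h,\omega,j)$ does not depend on $\omega$. Hence $Qf$ has type $k+1$. The function $f_0(z)=E(\varepsilon_0\mid X_0=z)$ has type $0$. By the orthogonality of the signs,
$$E\varepsilon_0\varepsilon_k=\langle f_0,Q^kf_0\rangle_\pi=0,\qquad k\ge1.$$

We also need to locate the shells. Consider a shell of probability $p$. For every $\vartheta\in(0,1)$, the mass beyond its inner radius is at most $p^{1-\vartheta}\sum_{h,j}p_{hj}^\vartheta$, and this series converges. The mass beyond its outer radius is at least $p/e$, since one of the numbers $p_{h0}=\eta e^{-\sqrt h}$ lies in $[p/e,p)$. So $y^2=(2+o(1))\log(1/p)$ throughout the shell, as $p\to0$. In particular, as $h\to\infty$ and uniformly in $j$,
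$$X_m=(h,\omega,j)\quad\Longrightarrow\quad\varepsilon_m=2\omega_j\sqrt{Ld_j}+o(\sqrt h).\tag{3.10}$$

*Part (c). One excursion retains a block.* For large $n$, level $J-1$ has at least $n/(4l)$ full blocks in which no window wraps around. By stationarity they all have the same value of $P(F_B>cl)$. For any such block $B$, therefore,
$$R_n(0)\ge\frac c4\,P(F_B>cl).\tag{3.11}$$

Fix $\delta>0$ and let
$$h=\Big\lceil(1+\delta)\sqrt{(c-1)l/(4L)}\,\Big\rceil=o(l).$$
Place an interval $\mathcal I=\{t,\dots,t+2h\}$ in the middle of the range covered by $B$. Let $\mathcal E$ be the event that $X_{t+j}=(h,\omega^*,j)$ for all $0\le j\le2h$. Then
$$P(\mathcal E)\ge\pi(h,\omega^*,0)\lambda_h^{2h}=\exp\{-(2L+o(1))h\}.\tag{3.12}$$
Let $B_-,B_0,B_+$ be the sets of indices in $B$ whose windows lie before, inside and after $\mathcal I$. They omit only boundedly many indices, and $|B_0|=O(h)$.

Define $u(t+j)=(-1)^j\sqrt{d_j}$ on $\mathcal I$ and $u=0$ elsewhere, so that $\|u\|^2=h^2$. The orthogonal complement of the vectors $w_{J-1,j}$ has an orthonormal basis consisting of the even shifts of the finite low-pass filter $(\chi_m)$. This filter satisfies $\sum(-1)^m\chi_m=0$.

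Since $\sqrt{d_j}$ changes by at most one at each step, the low-pass coefficients of $u$ are bounded, and only $O(h)$ of them are nonzero. The wavelet coefficients of $u$ whose windows straddle an end of $\mathcal I$ are bounded too. By Parseval's identity,
$$\sum_{j\in B_0}\langle u,w_{J-1,j}\rangle^2=h^2-O(h).$$
On $\mathcal E$, (3.10) shows that the restriction of $\varepsilon$ to $\mathcal I$ differs from $2\sqrt L\,u$ by a vector of norm $o(h)$. Thus on $\mathcal E$,
$$F_{B_0}=(4L+o(1))h^2=\{(1+\delta)^2(c-1)+o(1)\}\,l.$$

It remains to count the energy outside the excursion. We have $EF_{B_\pm}=|B_\pm|$. Also $\operatorname{Var}F_{B_\pm}=O(l)$, since on this level the windows and the fourth moments are bounded and $\rho$ is summable.

Given $\mathcal E$, the laws of $X_{t-1}$ and $X_{t+2h+1}$ are $a/a_*$ and $b/a_*$, both at most $2\pi$. By the Markov property, conditioning on $\mathcal E$ at most doubles the probability of any event before $\mathcal I$, and likewise of any event after it. Chebyshev's inequality now gives $F_{B_-}+F_{B_+}\ge l-o(l)$ with conditional probability tending to one.

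It follows that $P(F_B>cl\mid\mathcal E)\to1$. Combine this with (3.11) and (3.12), and let $\delta\downarrow0$. ∎

**Proof of Theorem 3.3.** We use a Poisson construction of the kind introduced by de Haan [4] for max-stable processes.

*Part (a). Construction.* For integers $z\ge1$ put
$$\Phi(z)=\max_{k\le z}\log\frac1{\rho_0(k)}+2\log(z+1),\qquad\Psi(z)=2\sum_{j\ge0}\Phi(\lfloor z2^{-j}\rfloor),\qquad\nu(z)=e^{-\Psi(z)},$$
with $\Phi(0)=\Psi(0)=0$. The function $\Psi$ is nondecreasing, $\Psi(z)=o(z)$, and $\Psi(z)=2\Phi(z)+\Psi(\lfloor z/2\rfloor)$. If $x+x'\le z$, then one of $x,x'$ is at most $z/2$. So for $k\le z$,
$$\frac{\nu(z)^2}{\nu(x)\nu(x')}\le e^{-2\Phi(z)}\le\frac{\rho_0(k)^2}{(z+1)^4}.\tag{3.13}$$

Take a Poisson process of pairs $(\mathcal I,y)$, where $\mathcal I$ is a finite interval of integers and $y>0$, with intensity $\nu(|\mathcal I|)\,dy$. Let $E_m$ be the least $y$ among the points with $m\in\mathcal I$. It is exponential with rate $\sum z\nu(z)<\infty$. Let $q$ be the decreasing function for which $q(E_m)$ is distributed as $|N(0,1)|$. Put $\varepsilon_m=\omega_mq(E_m)$, where the $\omega_m$ are independent fair signs, independent of the Poisson process. This is a stationary martingale difference sequence with $N(0,1)$ marginals.

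*Part (b). The mixing rate.* Conditioning on the Poisson process shows that it suffices to bound the maximal correlation between $\{E_m,\ m\le0\}$ and $\{E_m,\ m\ge k\}$.

In the $L^2$ space of the intensity, let $H_-$ consist of the functions of $(\mathcal I\cap(-\infty,0],y)$ that vanish when this intersection is empty. Define $H_+$ in the same way with $[k,\infty)$. Let $\vartheta\le1$ be the supremum of $\langle f,f'\rangle$ over unit vectors $f\in H_-$ and $f'\in H_+$.

By the Wiener–Itô expansion [8, Chapters 12 and 18], a centred square integrable function of a Poisson process is an orthogonal sum of multiple integrals $I_p(f_p)$, $p\ge1$, and $EI_p(f)I_p(f')=p!\langle f,f'\rangle$ for symmetric kernels. Apply this to the two Poisson processes obtained by intersecting the intervals with the two half-lines. Functions of the past then have kernels in $H_-^{\otimes p}$, and functions of the future have kernels in $H_+^{\otimes p}$. Hence $\rho(k)\le\sup_p\vartheta^p=\vartheta$.

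Only intervals containing both $0$ and $k$ contribute to $\langle f,f'\rangle$. Index them by the numbers $x,x'\ge1$ of their points in the two half-lines. Then
$$\langle f,f'\rangle=\int\sum_{x,x'}\nu(x+x'+k-1)f(x,y)f'(x',y)\,dy .$$
Also $\|f\|^2\ge\int\sum_x\nu(x)f(x,y)^2dy$, and similarly for $f'$. The Cauchy–Schwarz inequality and (3.13) give
$$\vartheta^2\le\sum_{x,x'}\frac{\nu(x+x'+k-1)^2}{\nu(x)\nu(x')}\le\rho_0(k)^2\sum_{z>k}\frac z{(z+1)^4}\le\rho_0(k)^2 .$$

*Part (c). The risk.* Fix $A>0$ and put $h=\lceil A\sqrt l\,\rceil$ and $y_0=\sqrt{8cl/h}$. Take $B$ as in (3.11) and an interval $\mathcal I$ of $h$ points in the middle of its range. The Poisson process has a point $(\mathcal I,y)$ with $q(y)\ge y_0$ with probability
$$1-\exp\{-\nu(h)q^{-1}(y_0)\}=\exp\{-\Psi(h)-(1+o(1))y_0^2/2\}=\exp\{-(4c/A+o(1))\sqrt l\,\}.$$
On this event $|\varepsilon_m|\ge y_0$ throughout $\mathcal I$. The conditional mean of $F_B$ given the Poisson process is then at least $y_0^2(h/2-C)$, which exceeds $2cl$ for large $n$.

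Conditionally, $F_B$ is the squared norm of a Rademacher sum, so its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, on this event $F_B>cl$ with conditional probability at least $1/12$. Apply (3.11) and let $A\to\infty$. ∎
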